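\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\X}{\mathcal X}

\title{\LARGE \bf On the Convergence Rate of Peak Estimation\\
for Polynomial Systems via Complex Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the moment-sum-of-squares hierarchy for peak estimation converges faster than every exponential. For a nondegenerate polynomial problem in any dimension, the answer is read off the Riemann surface obtained by continuing the optimal trajectory to complex time. The error is exactly exponential if this surface returns to the real state space above the peak value or inside the initial set, or if the costate is multivalued on it. Otherwise, up to boundary cases, the error decays superexponentially. Nothing is assumed about the singularities of the continuation, which may be infinitely branched and accumulate on itself. For almost every scalar system whose optimal trajectory runs between two equilibria, the compactified hierarchy converges superexponentially if and only if all equilibria are real.
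\end{abstract}

\section{Introduction}

Peak estimation asks for the largest value of an observable along the trajectories issued from a given set. For polynomial data, the moment-sum-of-squares (moment-SOS) hierarchy produces upper bounds $p_k$ that decrease to the peak $p^*$ when time and state are confined to compact sets \cite{FG,MHS,HIM}. Compactification removes the need for a state bound \cite{SK}, and Sehnalov\'a \cite{S} proved convergence of the compactified hierarchy for scalar systems. In computations the convergence is very fast. In the example of \cite{S}, the errors at degrees $4$, $6$ and $8$ are about $0.4$, about $0.003$ and below $10^{-5}$. Similar figures appear in \cite[Table~1]{FG}.

The available theory does not explain this. General error bounds for hierarchies with differential constraints are at best polynomial \cite{KHJ,STL}, and so is the sharp worst case rate in static optimization \cite{ZG}. Nondegenerate static problems have finite convergence \cite{Nie}. In peak estimation, however, an exact certificate is constant along the optimal trajectory, which is usually transcendental. Exponential rates can be obtained by truncating a smooth or analytic certificate, an idea used for static problems in \cite{BR,ZG}. But truncation beats every exponential only for entire functions. Nonlinear systems have branch points in complex time, and already for a generic scalar cubic no nonconstant entire function is constant along a nonstationary trajectory.

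\subsection{Contribution}
Let $L$ be the maximal continuation of the optimal trajectory to complex time. It may contain further real trajectories, which we call \emph{ghosts}. We prove three results for nondegenerate problems, both for the standard hierarchy in any dimension and for the hierarchy of \cite{S}.
\begin{itemize}
\item The error is always at most $e^{-ck}$ (Theorem~\ref{thm:exp}).
\item It is at least $e^{-Ck}$ if a ghost exceeds $p^*$, if a ghost starts inside the initial set and the costate is nonzero, or if the costate is multivalued on $L$ (Theorem~\ref{thm:lower}).
\item Otherwise, apart from boundary cases specified below, $(p_k-p^*)^{1/k}\to0$ (Theorem~\ref{thm:super}).
\end{itemize}
The last statement is the main result. It uses only that the vector field has no complex zero on the variety carrying $L$, so that $L$ is complete. In the scalar case this is due to the cancellation found in \cite{S}: with the weight $w^{d-2}$, the compactified field does not vanish at infinity. The proof constructs SOS certificates from H\"ormander's $L^2$ estimates. Their use in polynomial approximation goes back to \cite{HW}, and we borrow from \cite{Siu,DEL} the idea of factoring a function by extending it from a diagonal.

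\subsection{Outline}
Section~\ref{sec:problem} fixes the two hierarchies. Section~\ref{sec:leaf} introduces $L$ and proves the lower bound. Section~\ref{sec:analytic} builds analytic certificates. Section~\ref{sec:weights} develops polynomial approximation along $L$, and Section~\ref{sec:super} proves superexponential convergence. Examples follow.

\subsection{Notation}
The letters $c,C$ denote positive constants independent of $k$, which may change from line to line. We write $u\asymp v$ if $cu\le v\le Cu$. In Sections~\ref{sec:weights} and~\ref{sec:super}, $c$ and $C$ may depend on a parameter $\omega$, whereas \emph{constants called $b$ and constants in $O(k)$ may not}. Estimates are meant for all large $k$. A function on $\C^N$ is \emph{real} if it commutes with conjugation. Its $1$-jet at a point consists of its value and its differential.

\section{Problem statement}
\label{sec:problem}

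Consider a polynomial system $\dot x=f(t,x)$ in $\R^n$, a horizon $T>0$ and a compact basic semialgebraic initial set $\X_0$. Let $J(\tau,\xi)$ be the value of an observable $h$ at time $\tau$ on the solution with $x(0)=\xi$. The peak is
\[
p^*=\max\{J(\tau,\xi):\ 0\le\tau\le T,\ \xi\in\X_0\}.
\]
We treat two formulations together. Each has variables $Y=(t,y)\in\R^N$, a polynomial vector field $H$, a box $\B$, a complex variety $\mathcal V$ and the domain $\K=\B\cap\mathcal V$.

\emph{Box formulation.} Here $y=x$, $\mathcal V=\C^{n+1}$, $H=\partial_t+f\cdot\nabla_x$ and $h\in\R[t,x]$. The set $\K=\B=[0,T]\times[-M,M]^n$ has generators $t(T-t)$ and $M^2-x_i^2$.

\emph{Scalar formulation} \cite{S}. Here $f\in\R[x]$ has degree $d\ge2$ and $\X_0$ is an interval. For an even $q\geq 2$, put $y=(z,w)$, $x=z/w$, $\kappa=z^q+w^q-1$, $\mathcal V=\{\kappa=0\}$, $h=z^q$ and
\[
H=w^{d-2}(1+\kappa)\,\partial_t+w^df(z/w)\,(w^{q-1}\partial_z-z^{q-1}\partial_w).
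\]
The factor $1+\kappa$ equals one on $\mathcal V$ and is inserted for convenience. The generators of $\K$ are $t(T-t)$, $w$ and $\pm\kappa$, and $\B=[0,T]\times[-1,1]\times[0,1]$.

A \emph{regular trajectory} is the graph in $\K$ of a solution which exists on $[0,T]$ and, in the box formulation, stays in $(-M,M)^n$. Near a regular trajectory we use the coordinates $(t,\xi)$, where $\xi$ is the initial value, supplemented by $\kappa$ in the scalar formulation. They satisfy $Ht>0$ and $H\xi=H\kappa=0$.

Let $\K_0\subset\K$ be the image of $\{0\}\times\X_0$. Its additional generators are $\pm t$ and those of $\X_0$, homogenized in the scalar case. Both descriptions include a redundant ball constraint. For $K\in\{\K,\K_0\}$, let $\Q(K)$ be the quadratic module and $\Q_k(K)$ its truncation at degree $2k$. The module contains the quadratics defining the sides of $\B$. In the scalar case this holds because the univariate polynomials $1-z^2-\frac2q(1-z^q)$ and $1-w-\frac1q(1-w^q)$ are nonnegative. The hierarchy is
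\begin{align}
\label{eq:sos}
p_k={}&\inf_{\gamma,\ \beta\ge0,\ V}\ \gamma+C_0\beta\\
\mathrm{s.t.}\quad&\gamma-V\in\Q_k(\K_0),\qquad V-h\in\Q_k(\K),\notag\\
&\beta-HV\in\Q_k(\K),\qquad \deg V\le 2k-\deg H.\notag
\end{align}
The constant $C_0$ is the mass bound for the occupation measure. We take it strictly larger than the duration of each trajectory from $\K_0$, measured in the time of the flow of $H$. The constant of \cite{S} has this property for $d\ge3$. In the other cases $Ht=1$ on $\mathcal V$, and every $C_0\ge T$ gives the same value, as one sees by adding $\beta(T-t)$ to $V$. Problem~\eqref{eq:sos} is strictly feasible, so $p_k$ is also the value of the moment relaxation. Other degree conventions do not affect our statements.

\begin{definition}
A zero $Y_*\in\{a_i\ge0\ \forall i\}$ of a smooth function $P$ is \emph{nondegenerate} if there are $\mu_i\ge0$ with $\mu_ia_i(Y_*)=0$ such that $P-\sum\mu_ia_i$ is critical at $Y_*$, with Hessian positive definite on the common kernel of the forms $\mu_i\,da_i(Y_*)$.
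\end{definition}

By Finsler's lemma, for a large constant $A$ the function
\begin{equation}
\label{eq:finsler}
P-\sum_i\mu_i(1-Aa_i)^2a_i
\end{equation}
then has zero $1$-jet and positive definite Hessian at $Y_*$. The following assumption is in force throughout.

\begin{assumption}
\label{ass}
The set $\X_0$ has nonempty interior and its trajectories are regular. The function $p^*-J$ has a single zero $(\tau^*,\xi^*)$ on $[0,T]\times\X_0$. This zero is nondegenerate, and $\tau^*>0$.
\end{assumption}

Nondegeneracy follows from strict complementarity and the usual second order sufficient condition. In the scalar formulation it is automatic once the maximizer is unique, since this is a corner where both partial derivatives of $J$ are nonzero. If a scalar trajectory blows up by time $T$, then $p^*=1$ and $V=1$ is already exact.

\section{The complex trajectory and lower bounds}
\label{sec:leaf}

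Let $\Gamma$ be the regular trajectory starting at $\xi^*$.

\begin{definition}
The \emph{leaf} $L\subset\mathcal V$ is the orbit of $\Gamma$ under the local flow of $H$ in complex time, with its topology as a Riemann surface. A \emph{ghost} is a connected component of $L\cap\K$, in this topology, other than $\Gamma$. The \emph{costate} is the covector field $\lambda=\partial_\xi J(\tau^*,\xi^*)\,d\xi$ along $\Gamma$.
\end{definition}

The leaf is connected, injectively immersed and invariant under conjugation, but it need not be closed. The costate annihilates $H$ and is invariant under the flow. It solves the linear adjoint equation, so it continues analytically along every path in $L$. In the scalar formulation,
\begin{equation}
\label{eq:scalarcostate}
\lambda=\mathrm{const}\cdot\bigl(dx/f(x)-dt\bigr),
\end{equation}
which is single-valued.

\begin{theorem}
\label{thm:lower}
We have $p_k-p^*\ge e^{-Ck}$ in each of the following cases:
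\begin{enumerate}
\item[(i)] $h>p^*$ at some point of a ghost;
\item[(ii)] $\lambda\ne0$ and a ghost meets the image of $\{0\}\times\operatorname{int}\X_0$;
\item[(iii)] $\lambda$ is not single-valued on $L$.
\end{enumerate}
Independently of this, $p_k>p^*$ for every $k$ if $L$ is Zariski dense in $\mathcal V$ and $\max_\K h>p^*$.
\end{theorem}

\begin{proof}
Let $(\gamma,\beta,V)$ be feasible with value at most $p^*+\varepsilon$, where $0<\varepsilon\le1$. Let $\theta$ be the time of the flow of $H$, and let $\theta^*<C_0$ be its value at the peak. On the arc $\Gamma\cap\{t\le\tau^*\}$, the function $V-\beta\theta$ is nonincreasing, starts at or below $\gamma$ and ends at or above $p^*-\beta\theta^*$. Hence $\beta\le\varepsilon/(C_0-\theta^*)$, and $|V-p^*|\le C\varepsilon$ on this arc.

If $L$ is Zariski dense, restriction to the arc is injective on polynomial functions on $\mathcal V$. For fixed $k$ and $\varepsilon\to0$ we would get $V\to p^*$ on $\K$, which contradicts $V\ge h$. This proves the last claim.

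On all trajectories from $\K_0$ we have $h\le V\le p^*+1$. They fill a set with nonempty interior in $\K$. The Bernstein--Walsh inequality therefore gives $|V|\le e^{Ck}$ on each compact subset of $\mathcal V$. In the scalar case we apply it first in $t$ and then on the irreducible curve $\kappa=0$, using the Green function of an arc of that curve. By Cauchy's estimates, the same bound holds for derivatives of fixed order along $\mathcal V$.

Call a quantity \emph{small} if its modulus is at most $\varepsilon^ce^{Ck}$. By the two constants theorem \cite{Ran}, a holomorphic function on the universal cover of $L$ which is small on an arc, and at most $e^{Ck}$ on compact sets, is small on compact sets. Thus $V-p^*$ is small at each point of $L$. In case (i), the inequality $V\ge h$ makes a fixed positive number small, so $\varepsilon\ge e^{-Ck}$.

Next, suppose that a function is nonnegative on a fixed ball, is small at the center, and has second derivatives at most $e^{Ck}$. By Taylor's formula, its gradient at the center is small. We apply this in the variable $\xi$ to $\beta-HV$ along $\Gamma$ and to $V-h$ at the peak. It follows that $\partial_t\partial_\xi V$ is small on $\Gamma$ and that $\partial_\xi V-\partial_\xi J$ is small at the peak. So $dV-\lambda$, restricted to the tangent spaces of $\mathcal V$, is small on $\Gamma$, and hence on compact subsets of the universal cover.

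In case (iii), the difference of two branches of $\lambda$ is therefore small. In case (ii), the same gradient estimate applied to $p^*+\varepsilon-V$ on $\K_0$ shows that $\partial_\xi V$, and hence $\lambda$, is small at the initial point of the ghost. In both cases $\varepsilon\ge e^{-Ck}$.
\end{proof}

The proof uses only pointwise inequalities, so the bound holds for any method based on polynomial auxiliary functions on $\K$. We next name the ghosts that cause no obstruction. If $\lambda$ is single-valued, then by symmetry it is real on every ghost. On a regular ghost with initial value $\xi_j$ it equals $\lambda_j\,d\xi$ for a constant $\lambda_j$.

\begin{definition}
Let $\lambda$ be single-valued. A regular ghost with $\xi_j\notin\X_0$ is \emph{harmless} if $h<p^*$ on it. It is a \emph{twin} if $p^*-J(\cdot,\xi_j)$ is nonnegative on $[0,T]$ with a single, nondegenerate zero $\tau_j$, and $\lambda_j=\partial_\xi J(\tau_j,\xi_j)$.
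\end{definition}

Twins arise from symmetries, as in the example of \cite{S}.

\section{Analytic certificates and exponential convergence}
\label{sec:analytic}

For sequences of polynomials, $P_k\succeq P_k'$ on $K$ means that $P_k-P_k'\in\Q_{O(k)}(K)$. The set is $\K$ unless another is named.

\begin{lemma}
\label{lem:absorb}
Let $K\in\{\K,\K_0\}$.

(a) If $\deg P_k=O(k)$ and $|P_k|\le\delta_k$ on $\B$, then $\pm P_k\preceq k^C\delta_k$ on $K$.

(b) Let $F_k$ be polynomial vectors and $S_k$ symmetric polynomial matrices, of fixed size and of degree $O(k)$. If $S_k$ converges exponentially fast on $\B$ to a matrix that is positive definite on $K$, then $F_k^\top S_kF_k\succeq c\,F_k^\top F_k$ on $K$.
\end{lemma}

\begin{proof}
(a) Rescale $\B$ to $[-1,1]^N$. The Chebyshev polynomials satisfy $1-\mathsf T_l(s)^2=(1-s^2)\mathsf U_{l-1}(s)^2$. By telescoping, a product $\mathsf T$ of such polynomials satisfies $1-\mathsf T^2\succeq0$. Hence $2(1\pm\mathsf T)=(1\pm\mathsf T)^2+1-\mathsf T^2\succeq0$. The polynomial $P_k$ has at most $k^C$ Chebyshev coefficients, each bounded by $2^N\delta_k$.

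(b) Summing the identity
\[
2\eta(u^2+v^2)+4Puv=(\eta+P)(u+v)^2+(\eta-P)(u-v)^2
\]
over the entries of a $\nu\times\nu$ matrix $A$ gives
\begin{equation}
\label{eq:entries}
\pm A_{ij}\preceq\eta\ \ \forall i,j\quad\Longrightarrow\quad\pm F^\top AF\preceq\nu\eta\,F^\top F.
\end{equation}
Choose $c>0$, a large $k_0$ and a polynomial matrix $A$ such that the entries of $S_{k_0}-2cI-A^\top A$ have modulus less than $c/(2\nu)$ on $K$. These bounds have certificates of fixed degree, because polynomials positive on $K$ lie in $\Q(K)$ \cite{Put}. Applying (a) to the differences $S_{l+1}-S_l$ certifies the same bounds for $S_k-S_{k_0}$. Now use \eqref{eq:entries}.
\end{proof}

Let $Z=Z_0\cup\dots\cup Z_\ell\subset K$ be a disjoint union, either of points $Y_j$ or of regular trajectories $y=y_j(t)$. Put $\phi_j=Y-Y_j$ or $\phi_j=y-y_j(t)$, respectively, and
\begin{gather*}
F=\phi_0\otimes\dots\otimes\phi_\ell,\qquad \Pi_j=\prod_{i\ne j}\phi_i^\top\phi_i,\\
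E_j=\Pi_j^2\Big/\sum_i\Pi_i^2.
\end{gather*}
These functions are analytic near $\B$. For smooth $P$, Taylor's formula in $\phi_j$ with integral remainder reads $P=P^{[j]}+\phi_j^\top P_{(j)}\phi_j$, where $P^{[j]}$ is affine in $\phi_j$. Multiplying by $E_j$ and summing, we obtain
\begin{gather}
\label{eq:division}
P=\sum_jE_jP^{[j]}+F^\top G(P)F,\\
G(P)=\sum_j\frac{\Pi_j}{\sum_i\Pi_i^2}\;I\otimes\dots\otimes P_{(j)}\otimes\dots\otimes I.\notag
\end{gather}

We call $P$ \emph{$Z$-positive on $K$} if its $1$-jet vanishes on $Z$, each $P_{(j)}$ is positive definite on $Z_j$, and $P>0$ on $K\setminus Z$. For a finite set $Z$, we call $P$ \emph{certifiable at $Z$} if $P-\sigma$ is $Z$-positive for some $\sigma\in\Q(K)$. Both properties survive $C^2$-small perturbations whose $1$-jet vanishes on $Z$.

A function that is nonnegative on $K$, with finitely many zeros that are all nondegenerate, is certifiable at its zeros. Indeed, multiply each $\sqrt{\mu_i}(1-Aa_i)$ in \eqref{eq:finsler} by a cutoff near the corresponding zero. Then replace the result by a $C^2$-close polynomial with the same $1$-jets at the zeros. Similar corrections are used for static problems in \cite{exact}.

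\begin{lemma}
\label{lem:positive}
Let $P$ be analytic near $\B$.

(a) If $P$ is $Z$-positive on $K$, then $P=F^\top SF$ with $S$ analytic near $\B$ and positive definite on $K$.

(b) Let $P$ be certifiable at $Z$. Let polynomials $P_k$ of degree $O(k)$ converge to $P$ exponentially fast in $C^2(\B)$, and let $\delta_k$ bound the $1$-jet of $P_k-P$ on $Z$. Then $P_k+C\delta_k\succeq0$ on $K$.
\end{lemma}

\begin{proof}
(a) The matrix $G(P)$ is positive definite near $Z$, and $F^\top G(P)F>0$ on $K\setminus Z$. By Finsler's lemma and compactness, $S=G(P)+A(F^\top F\,I-FF^\top)$ works for a large constant $A$.

(b) Write $P=\sigma+F^\top SF$ by (a), where $F$ is now polynomial. Let $\mathfrak m_j$ be the ideal of $Y_j$. There are polynomials $\tilde E_j\in\prod_{i\ne j}\mathfrak m_i^2$ with sum one. Using them in place of $E_j$ gives
\[
R=\sum_j\tilde E_jR^{[j]}+F^\top\tilde G(R)F.
\]
The linear map $\tilde G$ is bounded from $C^2(\B)$ to continuous symmetric matrices. It preserves polynomials and raises their degree by a bounded amount.

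Take a polynomial matrix $S'$ close to $S$ in $C^2(\B)$, and apply the formula to $R_k=P_k-\sigma-F^\top S'F$. The sum over $j$ has fixed degree and coefficients at most $C\delta_k$. The matrices $S'+\tilde G(R_k)$ converge exponentially fast to $S'+\tilde G(F^\top(S-S')F)$, which is positive definite on $K$. Lemma~\ref{lem:absorb} concludes the proof.
\end{proof}

Fix a polynomial $\Theta$ with $\Theta>0$ and $H\Theta<0$ on $\K$. In the box formulation take $T+1-t$. In the scalar formulation take $A-t-\eta\,wHw$, with $A$ large and $\eta>0$ small. This works because $Hw\ne0$ where $w=0$.

\begin{proposition}[Analytic certificate]
\label{prop:analytic}
Let $Z=\Gamma$, or, if $\lambda$ is single-valued, let $Z$ be the union of $\Gamma$ and finitely many harmless ghosts and twins. There is a function $V$, analytic near $\B$ and with $1$-jet $(p^*,\lambda)$ on $Z$, such that $-HV$ is $Z$-positive on $\K$. Moreover, $p^*-V$ on $\K_0$ and $V-h$ on $\K$ are certifiable at finite sets contained in $\Gamma$ and the twins.
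\end{proposition}

\begin{proof}
In the box formulation, cut off $f$ outside a neighborhood of $\B$, so that $\xi$ is smooth on $\B$. We first construct a function $v(\xi)$.

By \eqref{eq:finsler}, near $(\tau^*,\xi^*)$ we have $p^*-J=\sigma_0(t)+\sigma(\xi)+P$, where $P\ge2c(|t-\tau^*|^2+|\xi-\xi^*|^2)$. Here $\sigma_0$ and $\sigma$ collect the terms from $[0,T]$ and from $\X_0$. Near $\xi^*$ set
\[
v=p^*-\sigma(\xi)-c|\xi-\xi^*|^2.
\]
Near the initial value $\xi_j$ of a ghost in $Z$ set
\[
v=p^*+\lambda_j(\xi-\xi_j)+A|\xi-\xi_j|^2,
\]
with $A$ large. For such $\xi$, the function $v-J$ is nonnegative for $t\in[0,T]$. Its only zeros are the peaks of $\Gamma$ and of the twins, and they are nondegenerate. Likewise $p^*-v\ge0$ on $\X_0$, with a nondegenerate zero at $\xi^*$.

Near any other $\xi$ there is a constant that exceeds $\max_tJ$ and is less than $p^*$ if $\xi\in\X_0$. A partition of unity therefore extends $v$ without creating new zeros. In the scalar case we take $v=2$ outside a compact set of initial values of regular trajectories. Then $v(\xi)$ extends smoothly, by the value $2$, to a neighborhood of $\K$.

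Let $u(\xi)$ be smooth, equal to the squared distance to the initial values of $Z$ near them, positive elsewhere, and constant outside a compact set as above. In the scalar case add $\kappa^2$ to $u$. Put $V=v+\eta\Theta u$, extended smoothly to $\B$. Then $-HV=-\eta(H\Theta)u$, and for small $\eta>0$ all the claims except analyticity hold.

In \eqref{eq:division} the terms $V^{[j]}$ are analytic. Replace $G(V)$ by a $C^3$-close polynomial matrix. Since $F$ and $HF$ vanish on $Z$, this changes $V$ and $HV$ by $C^2$-small functions with zero $1$-jet on $Z$.
\end{proof}

\begin{theorem}
\label{thm:exp}
We have $0\le p_k-p^*\le e^{-ck}$.
\end{theorem}

\begin{proof}
Integrating the constraints along trajectories gives $p_k\ge p^*$. Take $Z=\Gamma$ and write $-HV=F^\top SF$. The Chebyshev truncations $V_k,F_k,S_k$ converge exponentially fast on a complex neighborhood of $\B$. Lemma~\ref{lem:absorb} gives $e^{-ck}-HV_k\succeq F_k^\top S_kF_k\succeq0$. Lemma~\ref{lem:positive}(b) gives the other two constraints with an additive error $e^{-ck}$.
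\end{proof}

\section{Weighted approximation along the leaf}
\label{sec:weights}

This section and the proof of Theorem~\ref{thm:super} use the following hypothesis.

\begin{assumption}
\label{ass:free}
The costate is single-valued. Every ghost is harmless, except for finitely many twins. All ghosts and $\Gamma$ lie in a compact union $\mathcal G$ of regular trajectories.
\end{assumption}

Fix $\omega>0$. We shall approximate a certificate in degree $O(k)$, with error $e^{-ck}$ on $\B$ but with error $e^{-\omega k}$ on $\Gamma$. Smallness on $\Gamma$ propagates along $L$, so we prescribe it on a large part of $L$ and let it fade slowly.

Let $g_i$ be the Green function, with pole at infinity, of the $i$th side of $\B$. Put
\[
g(Y)=\sum_ig_i(Y_i),\qquad\psi(Y)=\sum_i\log\cosh g_i(Y_i).
\]
Both functions vanish exactly on $\B$, and $0\le\psi\le g$. The function $g$ is H\"older of exponent $1/2$, and $1+|Y|\le Ce^{g}$. An entire function satisfies $|P|\le Ae^{kg}$ if and only if it is a polynomial of degree at most $k$ in each variable with $|P|\le A$ on $\B$. For the side $[-1,1]$,
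\[
2\cosh^2g_i(s)=1+|s|^2+|1-s^2|.
\]
Since $|1-s^2|\le1+|s|^2$, the Laplacian of the logarithm of this expression is at least half that of $\log(1+|s|^2)$. Hence $\psi$ is strictly plurisubharmonic (psh).

The field $H$ has no zero on $\mathcal V$. In the scalar case, $Ht\ne0$ if $w\ne0$, and $Hw\ne0$ if $w=0$. This has two consequences. First, $L$ is complete in the induced Euclidean metric, since a path of finite length converges in $\mathcal V$ and ends in a single plaque of a flow box. Second, by the Nullstellensatz there is a real polynomial $1$-form $\alpha$ with $\alpha(H)=1$ on $\mathcal V$.

\begin{lemma}
\label{lem:depth}
Let $\Omega\subset\C^N$ be compact and $\varepsilon>0$. There is a smooth function $m:L\to[0,\omega]$, compactly supported and invariant under conjugation, with the following properties. It is constant near each ghost and equals $\omega$ near $\Gamma$ and the twins. On $L\cap\Omega$, its second derivatives with respect to the complex time of $H$ are at most $\varepsilon$.
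\end{lemma}

\begin{proof}
Let $\delta_L$ be the distance in $L$ to the finite set of initial points of $\Gamma$ and the twins. Put $m_1=\max\{0,\omega-\eta\delta_L\}$. By completeness, $m_1$ has compact support.

Fix a large ball containing $\Omega$ and $\B$ in its interior. On this ball the complex flow exists for a uniform time. Mollify $m_1$ along the flow with a fixed radial kernel, and call the result $m_2$. Then $m_2-m_1$ and the first two derivatives of $m_2$ are bounded by $C\eta$, with $C$ independent of $\eta$.

For $Y$ in a small complex neighborhood of $\mathcal G$, let $\pi_0(Y)$ be the point reached by following the solution through $Y$ along the segment from its time $t$ to $0$. On $L$, the map $\pi_0$ is locally constant and moves points by a bounded distance. Take a cutoff $\chi$ supported in this neighborhood and equal to one near $\mathcal G$. Take a cutoff $\chi'$ supported in the ball and equal to one near $\Omega\cup\spt\chi$. Choose both invariant under conjugation, and set
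\[
m=\chi\,(m_1\circ\pi_0)+(1-\chi)\chi'm_2.
\]
Near $\Omega$ we have $m=m_2+\chi(m_1\circ\pi_0-m_2)$, whose second derivatives are at most $C\eta$. Take $\eta$ small.
\end{proof}

We use $\Omega=\{\psi\le\omega+2\}$ and a small $\varepsilon$, to be fixed in Lemma~\ref{lem:weight}. The set $L\cap\B$ is closed in $L$, and each of its components is open in it. So only finitely many components $Z_0=\Gamma,Z_1,\dots,Z_\ell$ meet $\spt m$, and $m$ equals a constant $m_j>0$ near $Z_j$. Let $Z$ be their union and put $\varepsilon_j=e^{-km_j}$. Choose an open set $D\Subset L$, invariant under conjugation, with $\spt m\subset D$ and $\overline D\cap\B=Z$.

Holomorphic vector bundles on an open Riemann surface are trivial \cite[Theorem~30.4]{For}. Hence $\ker\alpha$ has a holomorphic frame $n_1,\dots,n_{N-1}$ along $L$. The map
\[
(X,\zeta)\mapsto X+\sum_i\zeta_in_i(X)
\]
is injective and locally invertible along the compact set $\overline D\times\{0\}$. For small $r_0<1$ it is therefore biholomorphic near $\overline D\times\{|\zeta|\le r_0\}$. We call the image of $D\times\{|\zeta|<r_0\}$ the \emph{tube}. With a cutoff $\chi(\zeta)$ equal to one near $0$ and supported in $|\zeta|<r_0$, define
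\[
\varrho=\exp\max\{\chi(\zeta)\log|\zeta|,\,-km(X)\}
\]
in the tube, and $\varrho=1$ elsewhere.

We have $e^{-\omega k}\le\varrho\le1$, and $\varrho\asymp|\zeta|+e^{-km(X)}$ in the tube. Also $\varrho\ge c$ outside any fixed neighborhood of $\spt m$ in $\C^N$. Since $\alpha$ is real, $\varrho(\overline Y)\asymp\varrho(Y)$. On a small complex neighborhood $U$ of $\B$, the set $D$ consists only of the complexified graphs $\{\phi_j=0\}$, so
\begin{equation}
\label{eq:nearbox}
\varrho\asymp\min_j\,(|\phi_j|+\varepsilon_j)\qquad\text{on }U.
\end{equation}
Finally, integration in $\zeta\in\C^{N-1}$ gives
\begin{equation}
\label{eq:integral}
\int\varrho^{2-2N}\le Ck\qquad\text{on every unit ball of }\C^N.
\end{equation}

\begin{lemma}
\label{lem:weight}
For small $\varepsilon$ and $r_0$, there is a function $W$, depending on $k$, such that $\log W$ is psh on $\C^N$ and
\[
\varrho\,e^{k\psi}\le W\le\varrho\,e^{2kg}.
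\]
\end{lemma}

\begin{proof}
Put $W=\max\{\varrho e^{k\psi},e^{2k\psi-k\omega}\}$. The bounds follow from $\varrho\ge e^{-\omega k}$. On $\{\psi>\omega\}$ the second entry is the larger one. It thus suffices to show that $\log\varrho+k\psi$ is psh on $\{\psi<\omega+1\}$. Note that $\log\varrho$ has compact support in the tube.

The complex Hessian of $\chi(\zeta)\log|\zeta|$ is bounded below, so this function becomes psh after adding $k\psi$ with $k$ large. At $\zeta=0$ we have $dX=H\otimes\alpha$. Hence, for small $r_0$, the complex Hessian of $m(X)$ is at most $\varepsilon$ times a constant depending only on $\Omega$ and $\alpha$. We choose $\varepsilon$, before $m$ and $r_0$, so that $\psi-m(X)$ is psh. A maximum of psh functions is psh.
\end{proof}

To each point $Y$ we attach a \emph{cell}. For $Y$ in a fixed small neighborhood of $\spt m$, it is the polydisc of radius $k^{-2}$ in $X$ and $k^{-2}\varrho(Y)$ in $\zeta$. Otherwise it is the ball of radius $k^{-2}$. On a cell, $\varrho$ and $e^{kg}$ vary by bounded factors, and the volume of the cell is at least $k^{-C}\varrho^{2N-2}$.

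On the unit ball, $|u(0)|\le C(\|u\|_{L^2}+\|\bar\partial u\|_{L^\infty})$ for smooth $u$ \cite{HW}. Rescaling to a cell gives, for $j\ge0$,
\begin{align}
|u|\le{}&k^C\varrho^je^{bkg}\Bigl(\int|u|^2\varrho^{2-2N-2j}e^{-2bkg}\Bigr)^{1/2}\notag\\
&+C\sup_{\mathrm{cell}}|\bar\partial u|.\label{eq:mean}
\end{align}
If $u$ is holomorphic with $|u|\le\varrho^je^{bkg}$ on a cell, then at its center
\begin{equation}
\label{eq:cauchy}
|du|\le k^C\varrho^{j-1}e^{bkg},\qquad|Hu|\le k^C\varrho^je^{(b+1)kg}.
\end{equation}
The second bound loses no power of $\varrho$ because $H\zeta=O(|\zeta|)$.

We use H\"ormander's theorem \cite[Theorem~4.4.2]{Hor} in the following form. If $\varphi$ is psh and $\Phi$ is smooth on a complex Euclidean space, there is an entire function $P$ such that
\begin{equation}
\label{eq:hormander}
\int|\Phi-P|^2e^{-\varphi}(1+|\cdot|^2)^{-2}\le\int|\bar\partial\Phi|^2e^{-\varphi},
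\end{equation}
provided the right side is finite.

\begin{lemma}
\label{lem:approx}
Let $j\in\{1,2\}$. Let $\Phi_k$ be real, smooth, supported in a fixed compact set and holomorphic on a fixed neighborhood of $\B$, with $|\bar\partial\Phi_k|\le C\varrho^j$. There are real polynomials $P_k$ of degree $O(k)$ with
\[
|P_k-\Phi_k|\le e^{-ck}\varrho^je^{bkg}\qquad\text{on }\C^N.
\]
\end{lemma}

\begin{proof}
Take $\varphi=2(N-1+j)\log W$. Since $\psi\ge c$ on $\spt\bar\partial\Phi_k$, the right side of \eqref{eq:hormander} is at most $e^{-ck}$ by \eqref{eq:integral}. Apply \eqref{eq:mean} to $u=\Phi_k-P_k$ with $b=2N+3$. Its last term occurs only where $g\ge c$, so it also satisfies the claimed bound. The growth of $P_k$ makes it a polynomial of degree $O(k)$. Finally, take the real parts of its coefficients.
\end{proof}

Lemma~\ref{lem:absorb}(a) would absorb the resulting errors only at the price $e^{-ck}$. We instead absorb them into squares that are themselves very small on $\Gamma$. Put $b_0=2N+1$. Equip the real polynomials of degree at most $b_0k$ in each variable with the norm $\sup_{\C^N}|Q|/(\varrho e^{b_0kg})$. Choose an Auerbach basis $(Q_i)$, that is, a basis of unit vectors whose coordinate functionals have norm one. It has at most $k^C$ elements. Set
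\[
B_k=\sum_iQ_i^2.
\]

\begin{proposition}[Weighted absorption]
\label{prop:absorb}
If $R_k$ are real polynomials with $|R_k|\le\varrho^2e^{bkg}$ on $\C^N$, then $\pm R_k\preceq k^CB_k$.
\end{proposition}

\begin{proof}
We extend $R=R_k$ from the diagonal to a polynomial in $(Y,Y',Y'')\in\C^{3N}$. Primes indicate evaluation at $Y'$ or $Y''$. Put $\Delta=|Y'-Y|^2+|Y''-Y|^2$.

\paragraph{Local extension}
For $|\zeta|\le2k^{-2}$ write
\[
R=A_0(X)+A_1(X)\zeta+\zeta^\top A_2(X,\zeta)\zeta.
\]
Cauchy's estimates on cells give
\[
|A_i|\le k^Ce^{-(2-i)km(X)}e^{bkg},\qquad i=0,1,2.
\]
For $\Delta\le k^{-6}$ define the holomorphic function
\[
R^\sharp=A_0(X)+A_1(X)\zeta'+\zeta'^\top A_2(X,\zeta)\zeta''.
\]
Since $e^{-km}$ has comparable values at $X$, $X'$ and $X''$,
\[
|R^\sharp|\le k^C\varrho'\varrho''e^{bkg},\qquad|R^\sharp-R(Y)|\le k^C\Delta^{1/2}e^{bkg}.
\]

Let $\chi_1(Y)$ be a cutoff with compact support in the tube and in $\{|\zeta|\le2k^{-2}\}$. Let it equal one when $|\zeta|\le k^{-2}$ and $X$ lies in a fixed neighborhood of $\spt m$. Let $\chi_2$ be a cutoff supported in $\{\Delta\le k^{-6}\}$ and equal to one on $\{2\Delta\le k^{-6}\}$. Both can be chosen with gradient at most $k^C$. Set
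\[
\Phi=\chi_2\bigl(R(Y)+\chi_1(Y)(R^\sharp-R(Y))\bigr).
\]
At points of $\spt\chi_2$ where $\chi_1$ is not locally equal to one, we have $\varrho',\varrho''\ge ck^{-2}$. Consequently,
\begin{equation}
\label{eq:Phi}
|\Phi|+\Delta^{-1/2}|\bar\partial\Phi|\le k^C\varrho'\varrho''e^{bkg}.
\end{equation}

\paragraph{Global extension}
Apply \eqref{eq:hormander} on $\C^{3N}$ with
\[
\varphi=2N\log\Delta+2N\log(W'W'')+2(b+1)kg.
\]
By \eqref{eq:Phi}, the integrand on the right is at most
\[
k^C\Delta^{1-2N}(\varrho'\varrho'')^{2-2N}e^{-2kg}.
\]
On $\spt\bar\partial\Phi$, either $2\Delta\ge k^{-6}$ or $\varrho',\varrho''\ge ck^{-2}$. In the first case we use \eqref{eq:integral}. In the second we use that $\Delta^{1-2N}$ is locally integrable in $(Y',Y'')$. As $\int e^{-2kg}\le C$, the right side is at most $k^C$.

Let $\tilde R$ be the resulting entire function. Since $\Delta^{-2N}$ is not locally integrable, the smooth function $\Phi-\tilde R$ vanishes on the diagonal. Thus $\tilde R(Y,Y,Y)=R(Y)$. From \eqref{eq:hormander}, \eqref{eq:Phi} and the upper bound on $W$ we get
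\[
\int|\tilde R|^2(\varrho'\varrho'')^{-2N}e^{-2b_0k(g'+g'')}e^{-2(b+2)kg}\le k^C.
\]
The mean value inequality, on the product of a ball of radius $k^{-2}$ and two cells, yields
\[
|\tilde R|\le k^Ce^{(b+2)kg}\,\varrho'e^{b_0kg'}\,\varrho''e^{b_0kg''}.
\]
So $\tilde R$ is a polynomial, and we may take it real.

\paragraph{Return to the diagonal}
Expand
\[
\tilde R=\sum_{i,l}A_{il}(Y)Q_i(Y')Q_l(Y'').
\]
The Auerbach property, applied in $Y'$ and then in $Y''$, gives $|A_{il}|\le k^C$ on $\B$. Also $\deg A_{il}=O(k)$. On the diagonal $R=\sum A_{il}Q_iQ_l$, and the claim follows from Lemma~\ref{lem:absorb}(a) and \eqref{eq:entries}.
\end{proof}

\section{Superexponential convergence of the moment-SOS hierarchy}
\label{sec:super}

\begin{theorem}
\label{thm:super}
Under Assumption~\ref{ass:free},
\[
\lim_{k\to\infty}(p_k-p^*)^{1/k}=0.
\]
\end{theorem}

\begin{proof}
Fix $\omega$ and keep the notation of Section~\ref{sec:weights}. Take $V$ from Proposition~\ref{prop:analytic} and write $-HV=F^\top SF$ by Lemma~\ref{lem:positive}(a). Shrink $U$ so that $V,F,S$ and the $E_j$ are holomorphic and bounded on it.

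Call real polynomials $R_k$ \emph{negligible} if $|R_k|\le k^C\varrho^2e^{bkg}$ on $\C^N$ and $|R_k|\le e^{-ck}\varrho^2e^{bkg}$ on a fixed neighborhood of $\B$. Outside this neighborhood $g\ge c$, so the second bound holds everywhere with $b+1$ in place of $b$. By Proposition~\ref{prop:absorb},
\begin{equation}
\label{eq:negligible}
\pm R_k\preceq e^{-ck}B_k\qquad\text{for negligible }R_k.
\end{equation}

\paragraph{Approximation of the generators}
Put
\[
\hat F=(F,\varepsilon_0E_0,\dots,\varepsilon_\ell E_\ell).
\]
As $E_j$ vanishes on $\{\phi_i=0\}$ for $i\ne j$, \eqref{eq:nearbox} gives $|\hat F|\le C\varrho$ on $U$. Let $\chi_U$ be a conjugation invariant cutoff, supported in $U$ and equal to one near $\B$. Lemma~\ref{lem:approx}, applied to $\chi_U\hat F$, gives polynomials $\hat F_k=(F_k,E_{0,k},\dots,E_{\ell,k})$ with
\begin{equation}
\label{eq:Fk}
|\hat F_k-\chi_U\hat F|\le e^{-ck}\varrho\,e^{bkg}.
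\end{equation}

\paragraph{Comparison with $B_k$}
We claim that
\begin{equation}
\label{eq:comparison}
B_k\preceq k^C\hat F_k^\top\hat F_k.
\end{equation}
Each basis element $Q=Q_i$ satisfies, near $\B$,
\begin{align*}
Q={}&\sum_j\varepsilon_jE_j\,\frac{Q(t,y_j(t))}{\varepsilon_j}\\
&+\sum_jE_j\phi_j^\top\int_0^1\nabla_yQ(t,y_j(t)+s\phi_j)\,ds.
\end{align*}
The entries of $E_j\phi_j$ are fixed analytic combinations of the entries of $F$. Thus $Q_i=A_i^\top\hat F$ with $A_i$ holomorphic near $\B$.

We need a bound on $A_i$ whose exponent does not depend on $\omega$. Since $\mathcal G$ is compact, all $y_j$ extend with a common bound to a fixed ellipse around $[0,T]$. The function $g(t,y_j(t))$ is subharmonic there and vanishes on $[0,T]$. By the maximum principle it is at most $b$ times the Green function of $[0,T]$. The sublevel sets of each $g_i$ are convex, so $g\le(b+1)g(t,y)$ on the segments of integration. Together with \eqref{eq:nearbox} and \eqref{eq:cauchy}, this gives $|A_i|\le k^Ce^{bkg}$ on a polyellipse $\{\max_lg_l\le\delta\}$, where $\delta$ may depend on $\omega$.

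The Chebyshev coefficients of $A_i$ of total degree $\nu$ are then at most $k^Ce^{\delta(bNk-\nu)}$. Let $A_{i,k}$ be the truncation at total degree $4(bN+1)k$. It differs from $A_i$ by at most $k^Ce^{-\delta k}$ on $\{\max_lg_l\le\delta/2\}$. In particular $|A_{i,k}|\le k^C$ on $\B$. By \eqref{eq:Fk}, the polynomial $B_k-\sum_i(A_{i,k}^\top\hat F_k)^2$ is negligible. Therefore
\[
\tfrac12B_k\preceq\sum_i(A_{i,k}^\top\hat F_k)^2\preceq\sum_i(A_{i,k}^\top A_{i,k})\,\hat F_k^\top\hat F_k,
\]
by \eqref{eq:negligible} and Lagrange's identity. Lemma~\ref{lem:absorb}(a) now gives \eqref{eq:comparison}.

\paragraph{Approximation of the certificate}
Since $\lambda$ is single-valued, the function
\[
\Lambda(Y)=p^*+\lambda(X)(Y-X)
\]
is holomorphic in the tube. Its $1$-jet along $D$ is $(p^*,\lambda)$. The flow invariance of $\lambda$ gives $H\Lambda=O(|\zeta|^2)$. Analytic continuation from $Z$ gives $V-\Lambda=O(|\zeta|^2)$ on the part of the tube in $\spt\chi_U$.

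Let $\chi_D$ be a conjugation invariant cutoff, equal to one near $\spt m$ and supported in a small neighborhood of it in the tube. The function
\[
\Phi=\chi_UV+(1-\chi_U)\chi_D\Lambda
\]
satisfies $|\bar\partial\Phi|\le C\varrho^2$. Lemma~\ref{lem:approx} gives polynomials $V_k$ with
\begin{equation}
\label{eq:Vk}
|V_k-\Phi|\le e^{-ck}\varrho^2e^{bkg}.
\end{equation}
Apply \eqref{eq:cauchy} to $V_k-\Lambda$ near $\spt m$, and to $V_k$ elsewhere, where $\varrho\ge c$. We obtain $|HV_k|\le k^C\varrho^2e^{bkg}$ on $\C^N$. Set
\[
\hat V_k=V_k+\Theta\sum_jE_{j,k}^2.
\]

\paragraph{The differential constraint}
Let $S_k$ be the Chebyshev truncation of $S$ of degree $k$. Then
\[
-H\hat V_k=F_k^\top S_kF_k-(H\Theta)\sum_jE_{j,k}^2+R_k,
\]
where
\[
R_k=-HV_k-F_k^\top S_kF_k-2\Theta\sum_jE_{j,k}HE_{j,k}.
\]
Each term of $R_k$ is at most $k^C\varrho^2e^{bkg}$ on $\C^N$. Near $\B$, the sum of the first two terms gains a factor $e^{-ck}$, by $-HV=F^\top SF$, \eqref{eq:cauchy}, \eqref{eq:Fk} and \eqref{eq:Vk}. For the last term write
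\[
HE_{j,k}=H(E_{j,k}-\varepsilon_jE_j)+\varepsilon_jHE_j.
\]
Here $\varepsilon_j\le e^{-ck}$. Also $|HE_j|\le C\varrho$, because $E_j$ is constant on each invariant curve $\{\phi_i=0\}$. So $R_k$ is negligible.

The matrix $\operatorname{diag}(S,-(H\Theta)I)$ is positive definite on $\K$. Lemma~\ref{lem:absorb}(b), \eqref{eq:negligible} and \eqref{eq:comparison} give
\[
-H\hat V_k\succeq c\,\hat F_k^\top\hat F_k-e^{-ck}B_k\succeq0.
\]

\paragraph{The remaining constraints}
By \eqref{eq:Fk} and \eqref{eq:Vk}, $\hat V_k$ converges to $V$ exponentially fast on a complex neighborhood of $\B$, and $|\hat V_k-V|\le C\varrho^2e^{bkg}$ there. On $\Gamma$ and the twins, $\varrho=e^{-\omega k}$ and $g=0$. By \eqref{eq:cauchy}, the $1$-jet of $\hat V_k-V$ on these curves is at most $k^Ce^{-\omega k}$. Lemma~\ref{lem:positive}(b) gives, for some $\delta_k\le k^Ce^{-\omega k}$,
\[
\hat V_k-h+\delta_k\succeq0\ \text{ on }\K,\qquad p^*-\hat V_k+\delta_k\succeq0\ \text{ on }\K_0.
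\]
Hence $(p^*+2\delta_k,\,0,\,\hat V_k+\delta_k)$ is feasible in \eqref{eq:sos} at order $bk$. Since $p_k$ is nonincreasing,
\[
\limsup_{k\to\infty}(p_k-p^*)^{1/k}\le e^{-\omega/b}.
\]
The constant $b$ does not depend on $\omega$, which is arbitrary.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:super} leave little between them. Suppose that $\lambda\ne0$ and that $h>p^*$ on the boundary of the state space. Both conditions always hold in the scalar formulation. If Theorem~\ref{thm:lower} gives no exponential lower bound, all ghosts lie in $\{h\le p^*\}$, hence in a compact union of regular trajectories. Assumption~\ref{ass:free} can then fail only if a ghost touches the level $p^*$ or starts on $\partial\X_0$.

Such contacts are exceptional. Subtract from $h$ a small multiple $\eta$ of the squared distance to the peak point, and subtract $\eta|x-\xi^*|^2$ from the generators of $\X_0$. This does not change $L$ or $\lambda$. There are only countably many ghosts, so contacts occur for only countably many $\eta$.

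\begin{corollary}
\label{cor:simply}
In the box formulation, the convergence is superexponential whenever $L$ is simply connected.
\end{corollary}

\begin{proof}
The costate is single-valued. An antiholomorphic involution of the plane or the disc has a connected fixed set. So $L\cap\R^N$ is a single real solution curve, and there is no ghost.
\end{proof}

\begin{corollary}
\label{cor:scalar}
In the scalar formulation, let $f$ have simple zeros $r_1,\dots,r_d$, and let $\xi^*$ lie between two real zeros. Then $p_k>p^*$ for all $k$. Moreover:

(a) If some $f'(r_i)$ is not real, then $e^{-Ck}\le p_k-p^*\le e^{-ck}$.

(b) If all $r_i$ are real, and $\sum n_i/f'(r_i)=0$ with $n_i\in\mathbb Z$ only when all $n_i$ are equal, then $(p_k-p^*)^{1/k}\to0$.

Almost every $f$ with a nonreal zero satisfies (a), and almost every $f$ with only real zeros satisfies (b).
\end{corollary}

\begin{proof}
Along $L$ we have
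\[
dt=\frac{dx}{f(x)}=\sum_i\frac1{f'(r_i)}\,\frac{dx}{x-r_i},\qquad\sum_i\frac1{f'(r_i)}=0.
\]
A loop in $x$, traversed $q$ times, lifts to a loop on $\kappa=0$. So $L$ is invariant under the translations of $t$ by $2\pi\mathrm iq/f'(r_i)$. It is therefore Zariski dense, and $p_k>p^*$ by Theorem~\ref{thm:lower}.

(a) The difference of the translations for $r_i$ and $\bar r_i$ is real and nonzero. Let $\varpi$ be its modulus. The optimal solution $x(t)$ is strictly monotone and exists for all times. Hence $\tau^*=T$, and $|x(t)|$ keeps increasing after $T$. The graph of $x(t+\varpi)$ is a ghost on which $h$ exceeds $p^*$. Apply Theorems~\ref{thm:lower} and~\ref{thm:exp}.

(b) Consider a real point of $L$ with $x$ finite, and a path to it from $\Gamma$. Along the path, the argument of $x-r_i$ changes by $\pi n_i$ with $n_i\in\mathbb Z$. Since $0=\operatorname{Im}t=\pi\sum n_i/f'(r_i)$, all $n_i$ are equal. So the signs of the $x-r_i$ are all preserved or all reversed. Reversal is impossible because $\xi^*$ has zeros on both sides. Thus $x$ lies in the same interval between zeros as $\xi^*$, and $t$ is the real integral of $1/f$ from $\xi^*$ to $x$. A real point with $x=\infty$ would have real neighbors in $L$ with $|x|$ large, so there is none. Hence there is no ghost, and Theorem~\ref{thm:super} applies.

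For the last claim, write $f=((x-u)^2+v^2)f_1$ with $v\ne0$. Then $f'(u+\mathrm iv)$ is real only if $\operatorname{Re}f_1(u+\mathrm iv)=0$, which defines a null set. If $n_i\ne n_j$, then $\sum n_l/f'(r_l)$ has a pole along $r_i=r_j$ as a function of the zeros, so it vanishes only on a null set.
\end{proof}

In case (b) with $d\ge3$, the translations generate a dense subgroup of $\mathrm i\R$. An entire function on $\mathcal V$ that is constant on $\Gamma$ is then constant. So the convergence is superexponential although no entire certificate exists.

\section{Examples}

Consider $\dot x=x^3-x$ with $\X_0=[1.01,1.02]$, $T=1$ and $q=2$, as in \cite{S}. Here $\xi^*=1.02$, and on $L$ we have
\[
1-x^{-2}=(1-1.02^{-2})\,e^{2t}.
\]
The only possible ghost is $-x(t)$. It does lie on $L$: one reaches it through $x=\infty$, and a loop around $x=\mathrm i$ corrects the sign of $w$. Both $h$ and \eqref{eq:scalarcostate} are invariant under $x\mapsto-x$, so this ghost is a twin. The bounds tabulated in \cite{S} therefore belong to a sequence that converges faster than every exponential and never reaches $p^*$.

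Now translate the system and $\X_0$ by a small $\delta$, keeping $h$. The trajectory becomes $\delta+x(t)$ and the ghost becomes $\delta-x(t)$. For $\delta>0$ the ghost is harmless and the convergence is superexponential. For $\delta<0$ the ghost exceeds the peak and the convergence is exactly exponential.

Case (iii) of Theorem~\ref{thm:lower} occurs for
\[
\dot x_1=x_1^2,\qquad\dot x_2=\tfrac12x_1x_2,
\]
with $h=x_1+x_2$, $\X_0=[0,1]\times[-1,0]$, $T=1/2$ and $M=3$. The optimal trajectory $(1/(1-t),0)$ is rational and has no ghost. However, the $dx_2$ component of $\lambda$ is $\sqrt{2(1-t)}$, so the convergence is exactly exponential.

\section{Conclusion}

For nondegenerate peak estimation, the choice between exponential and superexponential convergence is made by the real branches of the complex optimal trajectory and by the monodromy of its costate. Branch points and self-accumulation are no obstacle in themselves.

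Two questions are not settled here. Theorem~\ref{thm:super} gives no explicit rate beyond every exponential. Also, we do not know which regime is typical for $n\ge2$. Corollary~\ref{cor:simply} relates this to Anosov's problem of whether generic leaves of polynomial foliations are simply connected \cite{DS}, whose analytic counterpart has a positive answer \cite{Fir}.

\end{document}
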